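# The Prediction Horizon Trade-Off in Certainty-Equivalent MPC of Single-Input Linear Systems with One Unstable Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some bounds for model predictive control (MPC) with an inexact model suggest that a long prediction horizon is harmful, while recent horizon-uniform bounds suggest that it is not. This paper proves that the harm is real. We consider linear systems with one bounded input, one unstable pole $\lambda>1$, a controllable pole $\beta\in(0,1]$, and otherwise stable dynamics, under a generic nondegeneracy condition. For a small modeling error $\delta$ and horizons $N$ above a fixed constant, we study how far the robust region of attraction extends along the mode $\beta$. If $\lambda\beta>1$, there is a quadratic terminal cost for which this extent grows like $(\lambda/\beta)^N$ up to a critical horizon of order $\log(1/\delta)$, and then collapses within a bounded number of steps. For an integrator ($\beta=1$), it falls from order $1/(\delta\log(1/\delta))$ to order $\log(1/\delta)$. For $\beta<1$, it falls from order $1/\delta$, which no controller can exceed, to order $\delta^{-\alpha}$ with an explicit $\alpha<1/2$. For suitable stage costs, the same happens without a terminal cost. With the Riccati terminal cost, or if $\lambda\beta<1$, a finite horizon gains at most a constant factor over the infinite one. These orders come with matching upper and lower bounds.

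## I. Introduction

Model predictive control (MPC) selects its input by optimizing a predicted trajectory. The prediction model is usually estimated and then treated as exact, which is called certainty equivalence. The designer must decide how accurate the model has to be and how far ahead it should be trusted.

Liu, Shi, and De Schutter [1] studied these questions for input-constrained linear systems using relaxed dynamic programming [2], and later treated nonlinear systems [3]. Their bounds contain a truncation term that decays with the horizon and a mismatch term that grows with it. This points to a finite optimal horizon. However, the conditions are only sufficient, and the simulated cost in [1] hardly depends on the horizon. A similar trade-off appears in upper bounds for finite Markov decision processes [4]. For unconstrained linear systems, the bound of [5] often favors a horizon of either one or infinity.

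Other results suggest that long horizons are safe. With an exact model, a sufficiently long horizon stabilizes any compact subset of the interior of the null controllable region [6]. Stability survives small mismatch [7], and the classical examples of nonrobust MPC involve nonlinear systems and short horizons [8]. Moldenhauer et al. [9] recently obtained mismatch bounds that are uniform in the horizon, assuming a global quadratic bound on the optimal cost. With bounded inputs and an unstable pole, no such global bound exists. One can fix a compact operating region and let the error tend to zero, but this does not reveal which horizon gives the largest operating region for a given error.

*Contributions*: We answer this question for single-input systems with one unstable pole $\lambda>1$, a controllable pole $\beta\in(0,1]$, and any number of further stable poles. We measure the extent, along the mode $\beta$, of the set of states stabilized for every system within distance $\delta$ of the model. There are a critical horizon $N_\delta\asymp\log(1/\delta)$ and a constant $K$ such that, for small $\delta$, $N\ge2K$, and nondegenerate data, this extent has the following order.

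| Controller | $\beta=1$ | $1/\lambda<\beta<1$ |
|---|---|---|
| Inward design, $N\le N_\delta-K$ | $\lambda^N$ | $(\lambda/\beta)^N$ |
| Inward design, best horizon | $1/(\delta\log\frac1\delta)$ | $1/\delta$ |
| Any design, $N_\delta+K\le N\le\infty$ | $\log\frac1\delta$ | $\delta^{-\alpha}$ |
| Riccati terminal cost | $\min\{N,\log\frac1\delta\}$ | $\min\{\beta^{-N},\delta^{-\alpha}\}$ |
| Upper bound for every controller | $1/\delta$ | $1/\delta$ |

Here $\alpha=\log(1/\beta)/\log(\lambda/\beta)$. "Inward" is a condition on the weights that can always be met by choosing the terminal cost. Thus the trade-off anticipated in [1] is a property of the closed loop itself. For a system with an integrator, the infinite horizon needs a modeling error that is exponentially small in the size of the operating region. A tuned finite horizon tolerates an error almost inversely proportional to that size. To our knowledge, these are the first matching bounds that locate an optimal horizon for constrained linear quadratic MPC under mismatch.

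It is known that changing the terminal cost can enlarge the nominal region of attraction [10]–[12]. Reserving input authority for an unstable subsystem is also a classical idea in saturated control [13]. The mechanism found here is that truncating the horizon creates such a reserve, and that extending the horizon removes it.

Sections II and III introduce the system and the controller. Section IV presents the analysis and the main theorem, and Section V gives examples. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. Further, $\|x\|_Q^2=x^\top Qx$, and $\operatorname{sat}$ is the projection onto $[-1,1]$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the model and the weights, and never on the horizon, the modeling error, or the state. The same applies to $O(\cdot)$. We write $a\asymp b$ if $cb\le a\le Cb$.

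### B. System Description & Definitions

The true system is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad |u(t)|\le1. \tag{1}$$
The controller knows a model $(\hat A,\hat B)$, and the true pair lies in
$$\mathcal M_\delta=\{(A,B):\|A-\hat A\|_{\mathrm F}\le\delta,\ \|B-\hat B\|_{\mathrm F}\le\delta\}.$$

**Assumption 1.** In coordinates $x=(y,z,s)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, the model is
$$y^+=\beta y+u,\qquad z^+=\lambda z+(\lambda-1)u,\qquad s^+=Fs+fu, \tag{2}$$
where $0<\beta\le1<\lambda$ and $\rho(F)<1$. The component $s$ is absent if $n=2$.

The input gains in (2) are normalizations of two controllable modes. The null controllable region of the model is the strip $|z|<1$ (cf. [14]). We denote the first two unit vectors by $e_y,e_z$, matrix blocks by $Q_{yz},Q_{zs}$, etc., and vector components by $p^y,p^z,p^s$. Operating regions are the boxes
$$\mathcal X(L)=\{x:|y|\le L,\ |z|\le\tfrac12,\ \|s\|\le1\},\qquad 0<L\le\infty .$$
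For $\beta=1$, the state $Le_y$ represents a set-point change of size $L$.

Let $S=(1+\|f\|)\sum_{k\ge0}\|F^k\|$. Starting in $\mathcal X(\infty)$, we have $\|s(t)\|\le S$ even if (2) is subject to additive errors of norm at most one.

Finally, let $\nu=\max\{\beta,1/\lambda\}$ and define
$$Y_j=\begin{cases}\nu^{-j},&\beta<1,\\ j,&\beta=1,\end{cases}\qquad N_\delta=\max\{j\in\mathbb N:\delta Y_j\lambda^j\le1\}. \tag{3}$$
If $\lambda\beta>1$, then $Y_j$ is the order of the largest $|y|$ that can be removed in $j$ steps. At such a state the one-step error has order $\delta Y_j$, and the unstable mode amplifies it by $\lambda^j$. At the *critical horizon* $N_\delta$, the result is comparable to the width of the strip.

## III. Problem Formulation

Let $l(x,u)=\|x\|_Q^2+Ru^2$ with $Q\succ0$ and $R>0$, and let $P\succ0$ be a terminal weight. Let $\underline q$ be the smallest of the eigenvalues of $Q$ and $P$. The controller solves
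$$\hat V_N(x)=\min_{|u_k|\le1}\ \sum_{k=0}^{N-1}l(x_k,u_k)+\|x_N\|_P^2,\qquad x_{k+1}=\hat Ax_k+\hat Bu_k,\quad x_0=x, \tag{4}$$
and applies the first optimal input $\hat\mu_N(x)$. The choice $P=Q$ is the formulation without a terminal cost used in [1]. For $N=\infty$, the terminal term is dropped and the law is defined on $|z|<1$.

Let $J_N(x)$ be the infinite sum of the stage costs along (1) under $\hat\mu_N$, starting from $x$. We set $J_N(x)=\infty$ if the law becomes undefined. Let $V_\infty(x)$ be the optimal infinite-horizon cost of the true system. The *robust region of attraction* is
$$\mathcal R_{N,\delta}=\{x:J_N(x)<\infty\text{ for all }(A,B)\in\mathcal M_\delta\}.$$
Our aim is to determine its size as a function of $N$ and $\delta$. Two numbers govern the answer:
$$h=\begin{cases}e_y^\top Q(I-\beta\hat A)^{-1}\hat B,&\beta<1,\\1,&\beta=1,\end{cases}\qquad \kappa=P_{yz}+\frac{Q_{yz}}{\lambda\beta-1}. \tag{5}$$

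**Assumption 2.** $\lambda\beta\ne1$ and $h\ne0$.

This condition is automatic for $\beta=1$ and generic otherwise. Both assumptions are in force throughout. We put $\omega=\operatorname{sign}((\lambda\beta-1)h)$.

**Definition 1.** The design $(Q,R,P)$ is *outward* if $\lambda\beta<1$, or if $\lambda\beta>1$ and $\kappa h<0$. It is *inward* if $\lambda\beta>1$, $\kappa h>0$, and at least one of the following holds:

1. $n=2$ and $P=Q$;
2. $P_{zz}>\bar p$, where $\bar p$ is defined in (24).

The threshold $\bar p$ does not increase with $P_{zz}$ or $Q_{zz}$. Condition 2 can therefore be met by adding a large multiple of $z^2$ to the terminal cost, or to both costs.

## IV. Theoretical Analysis

Section IV-A determines how close to the boundary of the strip the controller tries to move. Section IV-B compares this distance with the modeling error.

### A. Evaluation of the MPC law

Remove the constraint on the first input only, and define
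$$u^\circ=\arg\min_{u\in\mathbb R}\big\{Ru^2+\hat V_{N-1}(\hat Ax+\hat Bu)\big\},\qquad z^\circ=\lambda z+(\lambda-1)u^\circ. \tag{6}$$
By convexity, $\hat\mu_N(x)=\operatorname{sat}(u^\circ)$. Hence the predicted successor $\hat z^+$ of $z$ is the reachable value nearest to the *target* $z^\circ$. In particular,
$$1+\theta\hat z^+\ge\min\{1+\theta z^\circ,\ \lambda(1+\theta z)\},\qquad\theta=\pm1. \tag{7}$$
We call $m^\circ=1-\omega z^\circ$ the *target margin*. Since $u^\circ$ is odd in $x$, it suffices to study positive $y$. For $y\ge1$, let
$$T=\max\{j\le N:Y_j\le y\},\qquad D=\begin{cases}y\nu^T,&\beta<1,\\1+y-T,&\beta=1,\end{cases}\qquad\phi_N(y)=D\lambda^{-T}. \tag{8}$$
We have $D\ge1$. If $T<N$, then $D\le C$ and $\phi_N(y)=\phi_\infty(y)$.

**Proposition 1.** There are positive constants $y_0,N_0,c_0,C_0$ such that the following statements hold for $N_0\le N\le\infty$, $y\ge y_0$, $|z|\le1$, and $\|s\|\le S$.

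(i) For every design, $|m^\circ|\le C_0\phi_N(y)$.

(ii) If $T\le N-N_0$, or if the design is inward, then $m^\circ\ge c_0\phi_N(y)$.

(iii) If the design is outward and $y\ge C_0Y_N$, then $m^\circ<0$.

The controller plans to hold the input at $-\omega$ for about $T$ steps. The unstable state can remain bounded during this time only if it starts exponentially close to $z=\omega$, which is the boundary of the strip. A finite horizon limits $T$. For an inward design, it also keeps the target margin positive.

The proof is given in Appendix B, and its main steps are as follows.

**Step 1):** A comparison trajectory that differs only in its first input bounds the state and the costate near time $T$.

**Step 2):** Stationarity in the first input eliminates the unstable costate. This shows that all inputs between times $1$ and $T-O(1)$ are exactly saturated.

**Step 3):** When $y$ is large compared with $Y_N$, the same stationarity condition determines the sign of the margin.

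**Step 4):** A sign argument for the costate covers the remaining states, for which the saturated stretch ends near the end of the horizon.

The next result classifies the usual terminal weights.

**Proposition 2.** Let $\lambda\beta>1$.

(a) If $P=Q$, then $\kappa$ has the sign of $Q_{yz}$.

(b) For every $(Q,R)$ satisfying Assumption 2, some $P\succ0$ gives an inward design.

(c) The stabilizing solution $P$ of the Riccati equation for $(\hat A,\hat B,Q,R)$ always gives an outward design.

*Proof.* Part (a) follows from (5). For (b), start from the identity matrix, choose $P_{yz}=P_{zy}$ so that $\kappa h>0$, and then take $P_{zz}$ large.

For (c), put $\tilde R=R+\hat B^\top P\hat B$ and $\Gamma=\tilde R^{-1}\hat B^\top P\hat A$, so that
$$P=Q+\hat A^\top P\hat A-\tilde R\,\Gamma^\top\Gamma. \tag{9}$$
The $(y,z)$ entry gives $(\lambda\beta-1)\kappa=\tilde R\,\Gamma_y\Gamma_z$. Since $\hat A-\hat B\Gamma$ is Schur stable, its characteristic polynomial
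$$\chi(t)=\det(tI-\hat A)\big(1+\Gamma(tI-\hat A)^{-1}\hat B\big)$$
is positive for $t\ge1$. Letting $t\to\lambda$ gives $\Gamma_z>0$. If $\beta=1$, letting $t\to1$ gives $\Gamma_y<0$, and hence $\kappa h<0$.

If $\beta<1$, multiply the first row of (9) by $\beta(I-\beta\hat A)^{-1}\hat B$ and use $\tilde R\,\Gamma_y=\beta\hat B^\top Pe_y$. This yields
$$\beta h=\tilde R\,\Gamma_y\,\frac{\chi(1/\beta)}{\det(\beta^{-1}I-\hat A)}.$$
The denominator is negative because $1<1/\beta<\lambda$. Thus $\Gamma_yh<0$, and again $\kappa h<0$. ∎

### B. Closed-loop Stability and Performance Analysis

We first show that the closed loop converges when the target margin dominates the one-step error.

**Proposition 3.** There are $y_1\ge y_0$, $N_2\ge N_0$, and $\varepsilon>0$ such that $C_0\phi_\infty\le1/4$ on $[y_1,\infty)$ and the following holds. Let $N_2\le N\le\infty$ and $L\ge y_1$. Suppose that every $y\in[y_1,2L]$ satisfies the hypothesis of Proposition 1(ii) and
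$$C_0\phi_N(y)\le\tfrac14,\qquad\delta y\le\varepsilon\phi_N(y). \tag{10}$$
Then $J_N(x)\le CV_\infty(x)<\infty$ for all $x\in\mathcal X(L)$ and all $(A,B)\in\mathcal M_\delta$.

The proof is in Appendix C. For the converse, we use the true systems
$$A=\hat A+\theta\eta\,e_ze_y^\top,\qquad B=\hat B,\qquad\theta=\pm1,\quad0\le\eta\le\delta. \tag{11}$$
They belong to $\mathcal M_\delta$ and have the same poles as the model. Their components $y$ and $s$ obey (2).

**Lemma 1.** Consider (11), and let $t_{\mathrm f}=\lceil\log_\lambda4\rceil$.

(a) No admissible input steers $x$ to the origin if
$$\Big|\theta z+\frac{\eta y}{\lambda-\beta}\Big|\ge1+\frac{\eta}{(\lambda-\beta)(\lambda-1)}.$$

(b) Suppose that a closed-loop trajectory has $\theta z(t_0)\ge-1/2$. Suppose also that, for $t_0\le t\le t_0+t_{\mathrm f}$, we have $y(t)\ge1/(\lambda-1)$, and $\theta z^\circ(x(t))\ge1-\eta y(t)$ whenever $|z(t)|\le1$. Then its cost is infinite.

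*Proof.* Write the inequality in (a) as $|\zeta|\ge\zeta_*$. Direct substitution gives $|\zeta^+-\lambda\zeta|\le(\lambda-1)\zeta_*$. The inequality therefore persists under all admissible inputs, which proves (a).

In (b), as long as $\theta z(t)<1$, inequality (7) gives
$$1+\theta z(t+1)\ge\min\{2,\ \lambda(1+\theta z(t))\}.$$
Thus $\theta z\ge1$ within $t_{\mathrm f}$ steps, and (a) applies. ∎

We can now state the main result.

**Theorem 1.** Under Assumptions 1 and 2, there are positive constants $K,\delta_0,c,C$ with the following property. For $0<\delta\le\delta_0$ and $2K\le N\le\infty$,
$$\mathcal X(c\Lambda)\ \subseteq\ \mathcal R_{N,\delta}\cap\mathcal X(\infty)\ \subseteq\ \mathcal X(C\Lambda) \tag{12}$$
holds in each of these cases:

(a) the design is arbitrary, $N\ge N_\delta+K$, and $\Lambda=Y_{N_\delta}$;

(b) the design is outward and $\Lambda=Y_{\min\{N,N_\delta\}}$;

(c) the design is inward, $N\le N_\delta-K$, and $\Lambda=(\lambda/\beta)^N$.

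In each case, $J_N\le CV_\infty$ on $\mathcal X(c\Lambda)$ for all $(A,B)\in\mathcal M_\delta$. The outer inclusion in (c) holds for every finite $N\ge2K$. Finally, there is a system in $\mathcal M_\delta$ for which no state in $\mathcal X(\infty)\setminus\mathcal X(C/\delta)$ can be steered to the origin.

*Proof.* We choose the integer $K$ large, and then $\delta_0$ small enough that, in particular, $N_\delta\ge2K$. By (8),
$$y\le Y_T\lambda^T\phi_N(y),\qquad\text{with equality if }\beta<1. \tag{13}$$
By (3), $\delta Y_j\lambda^j\le\lambda^{j-N_\delta}$ for $j\le N_\delta$, and $\delta Y_j\lambda^j>\lambda^{j-N_\delta-1}$ for $j>N_\delta$.

*Inner inclusions and cost bound.* In cases (a) and (b), take $L=Y_j/2$ with $j=\min\{N,N_\delta\}-K$. Then $L\asymp\Lambda$, and $L\ge y_1$ for large $K$. For $y_1\le y\le2L$, we have $T\le j$. Hence $\phi_N(y)=\phi_\infty(y)$, Proposition 1(ii) applies, and (13) gives $\delta y\le\lambda^{-K}\phi_N(y)$. Proposition 3 proves the claim.

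In case (c), take $L=(\lambda/\beta)^N/(8C_0)$ and $y_1\le y\le2L$. Either $\phi_N(y)=\phi_\infty(y)$, or $T=N$ and $\phi_N(y)\le y(\beta/\lambda)^N$. In both cases $C_0\phi_N(y)\le1/4$. Since $T\le N_\delta-K$, we again have $\delta y\le\lambda^{-K}\phi_N(y)$, and Proposition 3 applies.

For the outer inclusions, we may assume $y(0)>0$ by symmetry. Along (11), $y(t)\ge\beta^ty(0)-t$ and $\|s(t)\|\le S$.

*Outer inclusion in (a), $\beta<1$.* Use (11) with $\theta=\omega$ and $\eta=\delta$. If $y(0)>CY_{N_\delta}$ with $C$ large, then $T\ge N_\delta+K$ at all times $t\le t_{\mathrm f}$. Proposition 1(i) and (13) give $|m^\circ|\le C_0\lambda^{1-K}\delta y\le\delta y$ whenever $|z|\le1$. Lemma 1(b) shows that the cost is infinite.

*Outer inclusion in (a), $\beta=1$.* Use (11) with $\theta=1$ and $\eta=\delta$. Let $a=N_\delta+K/2$ and $b=a+2/(\lambda-1)$. Suppose that a trajectory with $y(0)\ge b$ has finite cost, and thus converges. Since $y$ moves by at most one per step, there are $t_1<t_2$ with $y(t_1)\ge b$, $y(t_2)\le a$, and $y(t)\in[a-1,b+1]$ on $[t_1,t_2]$. For small $\delta_0$, we have $\delta(b+1)\le(\lambda-1)/2$.

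If $z<-1/2$ throughout this interval, then $z(t+1)-z(t)\le(\lambda-1)u(t)$. Summation gives $z(t_2)\le-5/2$, which contradicts Lemma 1(a). So $z(t_0)\ge-1/2$ for some $t_0\in[t_1,t_2]$.

For large $K$, the value of $y$ stays in $[N_\delta+K/4,\,N_\delta+K-1]$ from time $t_0$ to time $t_0+t_{\mathrm f}$. In this range,
$$C_0\phi_N(y)\le2C_0\lambda^{1-N_\delta-K/4}\le\lambda^{-N_\delta-1}<\delta(N_\delta+1)\le\delta y .$$
Proposition 1(i) and Lemma 1(b) now give a contradiction.

*Outer inclusion in (b).* By (a), we may assume $N<N_\delta+K$, so that $Y_N\asymp\Lambda$. If $y(0)>CY_N$, Proposition 1(iii) gives $\omega z^\circ>1$ for $t\le t_{\mathrm f}$ whenever $|z|\le1$. Apply Lemma 1(b) with $\theta=\omega$ and $\eta=0$.

*Outer inclusion in (c).* If $y(0)>C(\lambda/\beta)^N$, Proposition 1(ii) similarly gives $m^\circ\ge2$, that is, $-\omega z^\circ\ge1$. Apply Lemma 1(b) with $\theta=-\omega$ and $\eta=0$. This argument does not use $N\le N_\delta-K$.

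The last assertion is Lemma 1(a) with $\eta=\delta$. ∎

For $\lambda\beta>1$, evaluating (3) gives the table in Section I. Note that a single time-invariant system defeats all horizons $N\ge N_\delta+K$ at once.

**Corollary 1.** Let $\lambda\beta>1$, let $\delta$ be small, and consider horizons $N\ge2K$.

1. *Optimal horizon.* For an inward design, every horizon that maximizes $\sup\{L:\mathcal X(L)\subseteq\mathcal R_{N,\delta}\}$ equals $N_\delta+O(1)$.
2. *Stabilizing horizons.* Let the design be inward, and let $x\in\mathcal X(\infty)$ have $|y|>CY_{N_\delta}$. Then $J_N(x)\le CV_\infty(x)<\infty$ for all systems in $\mathcal M_\delta$ if
$$\log_{\lambda/\beta}(|y|/c)\le N\le N_\delta-K.$$
The worst-case cost is infinite if $N<\log_{\lambda/\beta}(|y|/C)$ or $N\ge N_\delta+K$.
3. *Required accuracy.* For large $L$, consider the supremum of the errors $\delta$ for which $\mathcal X(L)\subseteq\mathcal R_{N,\delta}$. For an inward design with its best horizon, it has order $1/L$ if $\beta<1$ and $1/(L\log L)$ if $\beta=1$. For $N=\infty$, or for the Riccati terminal cost with its best horizon, it has order $L^{-1/\alpha}$ if $\beta<1$ and equals $e^{-\Theta(L)}$ if $\beta=1$.

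*Proof.* Part 1 follows from Theorem 1(a),(c), because $(\lambda/\beta)^{N_\delta}/Y_{N_\delta}\to\infty$ as $\delta\to0$. Part 2 restates (12). For part 3, the best extent has order $(\lambda/\beta)^{N_\delta}$ in the first case. By Theorem 1(a),(b) and Proposition 2(c), it has order $Y_{N_\delta}$ in the other cases. Solving for $\delta$ with (3) proves the claim. ∎

**Remark 1 (Scope).** A change of coordinates alters $\delta$ by a bounded factor and $N_\delta$ by a bounded amount, so the error may be measured in any fixed coordinates. The constants have not been optimized. Designs that are neither inward nor outward are covered only by case (a). For $n=2$ without a terminal cost, the only such designs are those with $\lambda\beta>1$ and $Q_{yz}=0$.

## V. Examples

The following examples evaluate the theorem and do not rely on simulations.

*The system of [1].* Take the system matrices and weights of the example in [1] as the model and the design. The poles are $\lambda\approx1.117$ and $\beta\approx0.283$, and a direct computation gives $h\ne0$. Since $\lambda\beta=0.316<1$, the design is outward and $\Lambda\asymp\min\{\lambda^N,\delta^{-1/2}\}$. This example therefore lies in the regime without a collapse.

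*An integrator and an unstable pole.* Let
$$y^+=y+u,\qquad z^+=2z+u,\qquad P=Q=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad R=1 .$$
This design is inward. For $\delta=10^{-9}$, (3) gives $N_\delta=25$. The two scales on either side of the critical horizon are $2^{N_\delta}\approx3\cdot10^7$ and $Y_{N_\delta}=25$. Reversing the sign of the off-diagonal weight makes the design outward and removes the peak.

*Speed regulation of a cart with an inverted pendulum.* Consider the sampled linearization with a bounded force, cart speed $v$, and angle $\vartheta$ measured in the direction of positive $v$. It satisfies Assumption 1 with $n=3$ and $\beta=1$. Up to positive factors, $y$ is the horizontal momentum and $z=-(\dot\vartheta+\Omega\vartheta)$, where $\Omega$ is the unstable continuous-time pole.

The vector $e_y$ is a pure positive speed. The vector $e_z$ has $\dot\vartheta<0$ and zero momentum, and hence also positive speed. Thus $Q_{yz}>0$ for every diagonal weight on $(v,\vartheta,\dot\vartheta)$. MPC without a terminal cost is inward once a sufficiently large multiple of $z^2$ is added to the stage cost. With the Riccati terminal cost, it is always outward.

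## VI. Conclusions

For the single-input systems considered here, the choice of horizon can change the robust region of attraction by an unbounded factor as the modeling error decreases. Inward designs have an optimal horizon $N_\delta+O(1)$. At that horizon, certainty-equivalent MPC attains the largest extent possible for any controller, up to a constant if $\beta<1$ and up to a logarithm if $\beta=1$. Longer horizons lose this advantage, and the Riccati terminal cost does not provide it. Systems with several inputs, several unstable poles, or chains of integrators remain open.

## Appendix

### A. A Technical Lemma

The following facts on fixed sublevel sets are of a standard type (cf. [2], [6], [9]). We prove the form that we need.

**Lemma 2.** For each $M\ge1$, there are positive constants $c,C,N_1,\delta_1$, depending also on $M$, such that for $0\le N\le\infty$:

(a) If $|y|\le M$, $\|s\|\le M$, and $|z|\le1-1/M$, then $\hat V_N(x)\le C$.

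(b) If $\hat V_N(x)\le M$ and $\|v\|\le c$, then $\hat V_N(x+v)^{1/2}\le\hat V_N(x)^{1/2}+C\|v\|$.

(c) If $\hat V_N(x)\le M$ and $N\ge N_1$, then $|z|\le1-c$.

(d) If $\hat V_N(x)\le M$, $N\ge N_1$, and $\delta\le\delta_1$, then $J_N(x)\le C\|x\|^2$ for all $(A,B)\in\mathcal M_\delta$.

*Proof.* (a) The input $-\operatorname{sat}(\lambda z/(\lambda-1))$ either sets $z$ to zero or multiplies $1-|z|$ by $\lambda$. From $z=0$, the input pair $(a,-\lambda a)$ with $|a|\le1/\lambda$ returns $z$ to zero and maps $y$ to $\beta^2y-(\lambda-\beta)a$. Thus $(y,z)$ reaches zero in a bounded number of steps. Afterwards $s$ decays under zero input.

(b) At most $4M/R$ optimal inputs exceed $1/2$ in modulus. Let $k_0=2\lceil4M/R\rceil+2$. If $N\ge k_0$, two consecutive inputs among the first $k_0$ have modulus at most $1/2$. Since $\lambda\ne\beta$, changing them by $O(\|v\|)$ cancels the deviation in $(y,z)$ caused by $v$. The deviation in $s$ decays geometrically. If $N<k_0$, leave the inputs unchanged. In both cases, the state and input deviations have $\ell^2$ norm $O(\|v\|)$, and the triangle inequality proves the claim.

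(c) If $1-|z|\le\lambda^{-N_1}/2$, then $|z_k|\ge1/2$ for $k\le N_1$ under all inputs. This gives $\hat V_N(x)\ge\underline qN_1/4$, which exceeds $M$ for large $N_1$.

(d) By (b) at the origin, there is $\gamma$ such that $\hat V_j(x')\le\gamma\|x'\|^2$ whenever $\hat V_j(x')\le M$. Along an optimal trajectory, the cost-to-go therefore contracts by the factor $1-\underline q/\gamma$ at each step. Hence $\|x_N\|^2\le C(1-\underline q/\gamma)^N\|x\|^2$. Appending a zero input gives
$$\hat V_N(x_1)\le\hat V_N(x)-\tfrac34l(x,u_0)$$
for large $N$. For $N=\infty$, this follows from the Bellman equation.

The true successor differs from $x_1$ by at most $C\delta\,l(x,u_0)^{1/2}$. By (b), for small $\delta_1$, the value $\hat V_N$ decreases by at least $l(x,u_0)/2$ in the true closed loop. Summation completes the proof. ∎

### B. Proof of Proposition 1

Let $N$ be finite until Step 5. The symbol $o(1)$ refers to $N\to\infty$, uniformly in the states under consideration.

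Let $(x_k,u_k)$ be the optimal trajectory of (4) with $u_0$ unconstrained, so that $z_1=z^\circ$. Put $Q_k=Q$ for $k<N$ and $Q_N=P$. Let $G_k=\hat A^{k-1}\hat B$ for $k\ge1$ and $G_k=0$ otherwise. Define
$$p_k=\sum_{i=k}^N(\hat A^\top)^{i-k}Q_ix_i,\qquad\sigma_k=\hat B^\top p_{k+1}.$$
The optimality conditions are
$$\sigma_0=-Ru_0,\qquad u_k=-\operatorname{sat}(\sigma_k/R)\quad(1\le k<N). \tag{14}$$
For $k\ge1$, we also have $\nabla\hat V_{N-k}(x_k)=2p_k$. Indeed, the cost with frozen inputs is smooth, has gradient $2p_k$ at $x_k$, and touches the convex function $\hat V_{N-k}$ from above there.

**Step 1): A priori bounds.** We define reference values $w_k$, a time $\tau$, and a scale $d$.

- If $\beta<1$, let $w_k=\beta^ky$, $\tau=T$, and $d=D$.
- If $\beta=1$, let $w_k=y+\sum_{i=1}^{k-1}u_i$. Let $\tau$ be the first $k\in[1,N]$ with $w_k\le M_0$, or $N$ if there is none, and let $d=w_\tau$. The constant $M_0\ge2$ is fixed below, and we take $y_0>M_0$.

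For large $y_0$, we have $\tau\ge1$. In both cases $d\ge1$, and $d\le C$ if $\tau<N$. Moreover,
$$w_\tau\le d,\qquad\sum_{k=1}^\tau\lambda^{k-\tau}w_k\le Cd. \tag{15}$$
This uses $\lambda\beta\ne1$ in the first case and $w_k\le d+\tau-k$ in the second.

Let $\tilde x_k$, $k\le\tau$, be the trajectory with the same $u_1,\dots,u_{\tau-1}$ and with first input $\tilde u_0$ chosen so that $\tilde z_\tau=0$. The backward recursion $\tilde z_k=\lambda^{-1}\tilde z_{k+1}-(1-\lambda^{-1})u_k$ gives $|\tilde z_k|\le1$. Thus $|\tilde u_0|\le(\lambda+1)/(\lambda-1)$ and
$$\|\tilde x_k-w_ke_y\|\le C_1\qquad(1\le k\le\tau),$$
where $C_1$ depends only on the model. Fix $M_0$ with $Q_{yy}M_0\ge2\|Q\|C_1$. By linearity,
$$x_k-\tilde x_k=G_k(u_0-\tilde u_0),\qquad z_\tau=(\lambda-1)\lambda^{\tau-1}(u_0-\tilde u_0). \tag{16}$$
Hence $\|x_k-\tilde x_k\|\le C\lambda^{k-\tau}|z_\tau|$.

Compare the two trajectories, continuing each optimally from time $\tau$. Using $\|a\|_Q^2-\|b\|_Q^2\le2\|a\|_Q\|a-b\|_Q$ and (15), we obtain
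$$\underline qz_\tau^2\le\hat V_{N-\tau}(x_\tau)\le\hat V_{N-\tau}(\tilde x_\tau)+Cd|z_\tau|\le Cd^2+Cd|z_\tau|.$$
The last inequality is immediate if $\tau=N$ and follows from Lemma 2(a) otherwise. Therefore $|z_\tau|\le Cd$, and
$$\hat V_{N-\tau}(x_\tau)\le Cd^2,\qquad|u_0|+\|p_\tau\|\le Cd,\qquad\|x_k-w_ke_y\|\le C_1+Cd\lambda^{k-\tau} \tag{17}$$
for $1\le k\le\tau$. The bound on $p_\tau$ uses $p_N=Px_N$ if $\tau=N$, and Lemma 2(b) otherwise.

**Step 2): Saturation.** Fix $1\le k<\tau$ and put $\xi_i=G_{i-k}-\lambda^{-k}G_i$. By (14),
$$\sigma_k=-\lambda^{-k}Ru_0+\sum_{i=1}^{\tau-1}\xi_i^\top Qx_i+\xi_\tau^\top p_\tau. \tag{18}$$
We have $\|\xi_i\|\le C\lambda^{i-k}$ for $i\le k$. For $i>k$, the $z$-component of $\xi_i$ vanishes.

If $\beta<1$, then $\sum_{i\ge1}\|\xi_i\|\le C$. Summing each component gives
$$\sum_{i\ge1}\beta^i\xi_i=\beta(\beta^k-\lambda^{-k})(I-\beta\hat A)^{-1}\hat B.$$
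Since $\beta^iy\le d$ for $i\ge\tau$, (17) and (18) yield $\sigma_k=\beta hy(\beta^k-\lambda^{-k})+O(d)$. Consequently,
$$\omega\sigma_k\ge d\,(c\nu^{k-\tau}-C).$$

If $\beta=1$, then $\xi_i=(1-\lambda^{-k})\mathbf 1_{\{i>k\}}e_y+O(\varrho^{|i-k|})$ for some $\varrho<1$. By (17), $\|x_i\|\le w_k+|i-k|+Cd$. By the choice of $M_0$, we also have $e_y^\top Qx_i\ge Q_{yy}w_i/2-Cd\lambda^{i-\tau}$ for $i<\tau$. Thus
$$\sigma_k\ge c\sum_{i=k+1}^{\tau-1}w_i-C(w_k+d).$$
The numbers $w_i$, $i\le\tau$, are at least one and change by at most one per step. Hence $w_i\ge w_k/(1+i-k)$ and $w_i\ge d/(1+\tau-i)$ in this sum, and
$$\sigma_k\ge(w_k+d)\Big(c\sum_{j=2}^{\tau-k}\frac1j-C\Big).$$

In both cases there is a constant $j_0$ such that $\omega\sigma_k\ge R$, and hence $u_k=-\omega$, for $1\le k\le\tau-j_0$. For $\beta=1$, this implies $d=y-\tau+O(1)$. Considering $\tau<N$ and $\tau=N$ separately then gives $\tau=T+O(1)$ and $d\asymp D$. Thus $\phi_N(y)\asymp d\lambda^{-\tau}$ for all $\beta$.

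The margins $m_k=1-\omega z_k$ satisfy
$$m_{k+1}=\lambda m_k-(\lambda-1)(1+\omega u_k),\qquad m_1=m^\circ. \tag{19}$$
Together with saturation, this gives
$$m_\tau\le\lambda^{\tau-1}m^\circ\le m_\tau+C. \tag{20}$$
Since $|m_\tau|\le Cd$, part (i) follows. By (17) and Lemma 2(c), there is a constant $N_1$ such that $m_\tau\ge c$ whenever $\tau\le N-N_1$. This proves the bound in (ii) for these states, and in particular when $T\le N-N_0$ with $N_0$ large.

**Step 3): Large $d$.** Let $d\ge d_0$, where $d_0$ is large enough to force $\tau=N$. Insert (16) into $Ru_0+\sum_kG_k^\top Q_kx_k=0$. Since $R+\sum_kG_k^\top Q_kG_k\asymp\lambda^{2N}$, we obtain
$$z_N=-a_N\Sigma+O(1),\qquad\Sigma=\lambda^{-N}\sum_{k=1}^Nw_kG_k^\top Q_ke_y,\qquad c\le a_N\le C.$$
If $\lambda\beta<1$, then $d=y\lambda^{-N}$, and a geometric series gives $\Sigma=(\beta h+o(1))d$.

If $\lambda\beta>1$, use $G_k=(\lambda-1)\lambda^{k-1}e_z+O(1)$. Here $w_k=d\beta^{k-N}$ for $\beta<1$, and $|w_k-d|\le N-k$ for $\beta=1$. Therefore
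$$\Sigma=\big((1-\lambda^{-1})\kappa+o(1)\big)d+O(1).$$
For large $d_0$ and $N_0$, it follows that $m_N\le-cd$ for an outward design and $m_N\ge cd$ for an inward one. The condition $y\ge C_0Y_N$ implies $D\ge C_0$. Hence (20) proves (iii), after enlarging $d_0$ and $C_0$, and it proves (ii) for $d\ge d_0$.

**Step 4): The transition.** It remains to treat an inward design with $\tau>N-N_1$ and $d\le d_0$. Here $\phi_N(y)\asymp\lambda^{-N}$, so it suffices to rule out $m^\circ\le\lambda^{-N}/2$ for large $N$.

Suppose that this inequality holds. By (19), $\omega z_k\ge1/2$ for $1\le k\le N$. By (i), $|z_1|\le2$, and hence
$$|u_0|\le\bar u:=\frac{\lambda+2}{\lambda-1},\qquad\|s_k\|\le S':=S(S+\bar u).$$
By (17), $\|x_k\|\le CY_N$ for $1\le k\le N$, and $\|x_N\|\le C$. Thus $p_1^y$ and $p_1^s$ are $O(NY_N)$. By (14), so is $p_1^z$. Since $\lambda\beta>1$, we have $\lambda^{-N}p_1^z=o(1)$. With $g_k=e_z^\top Q_kx_k$, this reads
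$$\sum_{k=1}^N\lambda^{k-N}g_k=o(1). \tag{21}$$

For $k\le\tau$, we have $y_k\ge w_k-C$. Also $w_k\ge\beta^{k-\tau}$ if $\beta<1$, and $w_k\ge\tau-k-C$ if $\beta=1$. Hence $y_k<0$ is possible only for $k\ge N-C$, and then
$$p_k^z=\lambda^{1-k}p_1^z-\sum_{i=1}^{k-1}\lambda^{i-k}g_i=-\sum_{i=1}^{k-1}\lambda^{i-k}g_i+o(1). \tag{22}$$
Finally, convexity and $\hat V_{N-k}(0)=0$ give
$$x_k^\top p_k\ge E_k/2,\qquad E_k:=\hat V_{N-k}(x_k). \tag{23}$$

*Case 1: $n=2$ and $P=Q$.* Here $\kappa h>0$ forces $Q_{yz}>0$ and $\omega=1$. For $\beta=1$ this is clear. For $\beta<1$, it follows from
$$h=\frac{Q_{yy}}{1-\beta^2}-\frac{(\lambda-1)Q_{yz}}{\lambda\beta-1}.$$
Suppose that there is a first index $k$ with $y_k<0$. Then $g_i\ge Q_{zz}/2$ for $1\le i<k$, so $p_k^z<0$ by (22). Inequality (23) forces $p_k^y<0$. Thus $\sigma_{k-1}<0$ and $u_{k-1}>0$, which gives $y_k>0$, a contradiction. Therefore $g_k\ge Q_{zz}/2$ for all $k$, and this contradicts (21).

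*Case 2: $P_{zz}>\bar p$.* We first show $y_N\ge-M_1$, with a constant that need not be increased when $P_{zz}$ or $Q_{zz}$ increases. For $\beta<1$, take $M_1=\bar u/(1-\beta)$.

For $\beta=1$, we have $\omega=1$. Let $C'$ denote constants that depend only on the model, a lower bound for $\underline q$, and the entries of $P,Q$ other than $P_{zz},Q_{zz}$. Let $M$ be a positive integer. Suppose that there is a first index $k$ with $y_k<-M$, and that $k\le N-M$. Then
$$|y_k|\le2M,\qquad E_k\ge\underline qM^3/3,\qquad z_k+\|p_k^s\|\le C'E_k^{1/2}.$$
The second bound holds because $y$ moves by at most one per step. The third uses $\rho(F)<1$ and the Cauchy–Schwarz inequality.

Since $z_i>0$ and $|y_i|\le2M+k-i$ for $1\le i<k$, (22) gives $p_k^z\le C'M$. By (23),
$$y_kp_k^y\ge E_k/2-C'ME_k^{1/2}.$$
Choose $M$ large in terms of $C'$ and the lower bound for $\underline q$. Then the right-hand side is at least $E_k/4$, and
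$$\sigma_{k-1}\le-\frac{E_k}{8M}+C'(M+E_k^{1/2})<0.$$
So $u_{k-1}>0$, which contradicts the minimality of $k$. Thus $y$ can fall below $-M$ only in the last $M$ steps, and $M_1=2M$ works. Increasing $P_{zz}$ or $Q_{zz}$ does not decrease $\underline q$, so the same $M_1$ can be kept.

Now define
$$\bar p=2\Big(|\kappa|M_1+|Q_{yz}|\sum_{j\ge1}j(\lambda\beta)^{-j}+S'\|P_{zs}\|+\frac{S'\|Q_{zs}\|}{\lambda-1}\Big). \tag{24}$$
We have $|y_{N-j}-\beta^{-j}y_N|\le j\beta^{-j}$ for $j<N$. Also $\omega\kappa=|\kappa|$, $\omega z_k\ge1/2$, and $-M_1\le y_N\le C$. These facts give
$$\omega\sum_{k=1}^N\lambda^{k-N}g_k\ge\frac{P_{zz}-\bar p}{2}-o(1),$$
which contradicts (21). This completes the proof for finite $N$.

**Step 5): The infinite horizon.** The weight $P$ plays no role for $N=\infty$, so take $P=Q$. By compactness of the input set, the continuous objectives in (6) increase pointwise to the infinite-horizon objective. Their minimizers are bounded, and monotonicity shows that every limit point minimizes the limit objective. That minimizer is unique by strong convexity. Since $\phi_N(y)=\phi_\infty(y)$ for large $N$, part (i) and the first case of (ii) pass to the limit. Part (iii) is vacuous for $N=\infty$. ∎

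### C. Proof of Proposition 3

Let $\lambda'=(1+\lambda)/2$. Choose $y_1\ge\max\{y_0,2,2/(\lambda'-1)\}$ so that $C_0\phi_\infty\le1/4$ on $[y_1,\infty)$. If $\beta<1$, also require $y_1\ge4/(1-\beta)$. If $\beta=1$, require $y_1\ge C_4$, where $C_4$ appears in (27) and depends only on $\lambda$. We then take $N_2$ large and $\varepsilon$ small.

**The state stays in the strip.** Consider states with $|y|\le2L$, $|z|\le1$, and $\|s\|\le S$. If $|y|\le y_1$, test (6) with the input that sets the predicted $z$ to zero. Lemma 2(a),(c) then gives $1-|z^\circ|\ge c_1$ for a constant $c_1\in(0,1]$.

Define $\psi(y)=c_1$ for $|y|\le y_1$ and $\psi(y)=c_0\phi_N(|y|)$ otherwise, and put $\bar y=\max\{|y|,y_1\}$. Let $v=(A-\hat A)x+(B-\hat B)u$ be the one-step error. By Proposition 1 and (10),
$$1-|z^\circ|\ge\psi(y),\qquad\|v\|\le C_3\delta\bar y\le C\varepsilon\psi(y). \tag{25}$$
In particular, we may assume $\|v\|\le\psi(y)/2\le1$.

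Let $r(t)=1-|z(t)|$ and $K_1=C_3/(\lambda-\lambda')$. If $r(t)\ge K_1\delta\bar y(t)$, then (7) and (25) give, for small $\varepsilon$,
$$r(t+1)\ge\min\{\psi(y(t))/2,\ \lambda'r(t)\}\ge\lambda'K_1\delta\bar y(t)\ge K_1\delta\bar y(t+1). \tag{26}$$
The last step uses $\bar y(t+1)\le\bar y(t)+2\le\lambda'\bar y(t)$. The hypothesis holds at $t=0$ because $r(0)\ge1/2$. By induction, (25), (26), and $\|s(t)\|\le S$ hold as long as $|y(t)|\le2L$.

It now suffices to reach a fixed compact subset of the strip at cost $O(V_\infty(x))$. Lemma 2(a),(d) then applies, since (10) implies $\delta\le C\varepsilon$. If $|y(0)|\le y_1$, that lemma directly gives $J_N(x)\le C\|x\|^2\le CV_\infty(x)$. By symmetry, assume from now on that $y(0)>y_1$.

**The case $\beta<1$.** We have $|y(t+1)|\le\beta|y(t)|+2\le\frac{1+\beta}{2}\bar y(t)$. Thus $\bar y$ decreases geometrically to $y_1$ and stays there. Along the trajectory, $\psi\ge c\,y(0)^{-C}$ by (8). By (26), after $O(\log y(0))$ steps we have $|y|\le y_1$ and $r\ge c_1/2$. Hence $J_N(x)\le Cy(0)^2\le CV_\infty(x)$.

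**The case $\beta=1$.** Let $t_1$ be the first time at which $y\le y_1$. Before this time, and as long as $y\le2L$, we have $z^\circ\ge3/4$. For small $\varepsilon$, (7) gives
$$1+z(t+1)\ge\min\{3/2,\ \lambda'(1+z(t))\}.$$
Thus $z(t)\ge-1/2$, and $z(t)\ge1/2$ once $t\ge\log3/\log\lambda'$. The quantity $y-z/(\lambda-1)$ changes by $-z(t)+O(\|v\|)$ at each step, and the error term is at most $1/4$ for small $\varepsilon$. Consequently,
$$y(t')\le y(t)+C_4-(t'-t)/4\qquad(t\le t'\le t_1), \tag{27}$$
where $C_4$ depends only on $\lambda$. By induction, $y$ never exceeds $L+C_4\le2L$ before $t_1$. Moreover, $t_1=O(y(0))$ and $0\le y(t_1)\le y_1$.

It remains to bound $m(t_1)$ from below, where $m(t)=1-z(t)$. If $u(t)=-1$ for all $t<t_1$, then $m$ is nondecreasing and $m(t_1)\ge1/2$. Otherwise, let $t_0<t_1$ be the last time with $u(t_0)>-1$, and put $y_*=y(t_0)$ and $j=t_1-t_0$. At time $t_0$ we have $u\le u^\circ$, so $m(t_0+1)\ge\psi(y_*)/2$.

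For $t_0<t<t_1$, (27) gives $y(t)\le2y_*$. Hence $\|v\|\le C\varepsilon\psi(y_*)$ and $m(t+1)\ge\lambda m(t)-C\varepsilon\psi(y_*)$. For small $\varepsilon$, this yields
$$2\ge m(t_1)\ge\lambda^{j-1}\psi(y_*)/4. \tag{28}$$
In particular $j\psi(y_*)\le C$, so the errors accumulated in $y$ over these steps are bounded. Therefore $y_*\le j+C$. Since $\psi(y_*)\ge c_0\lambda^{-y_*}$, (28) gives $m(t_1)\ge c$, with $c$ independent of $\varepsilon$. The state $x(t_1)$ thus lies in a fixed compact subset of the strip, and $J_N(x)\le Cy(0)^3$.

Finally, consider any admissible true trajectory from $x$ with cost at most $\underline q\,y(0)^3$. For $t\le y(0)/4$, the Cauchy–Schwarz inequality gives
$$|y(t)-y(0)|\le(1+\delta)t+\delta\sqrt t\,y(0)^{3/2}\le y(0)/2,$$
because $\delta y(0)\le C\varepsilon$. Its cost is therefore at least $\underline q\,y(0)^3/16$. Hence $V_\infty(x)\ge c\,y(0)^3$, and $J_N(x)\le CV_\infty(x)$. ∎
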